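\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\Load}{\textsc{Load}}
\let\eps\varepsilon
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}

\title{Sums of bounded length cyclic sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bounded up/down times; Identical machines; Cyclic scheduling; Integer decomposition}

\begin{document}

\begin{abstract}
Suppose that $m$ identical machines repeat their on/off schedules every $n$ periods, subject to bounds on the lengths of the on- and off-intervals. We ask which load profiles they can produce. On a non-cyclic horizon this is a shortest path problem. We prove that on a cyclic horizon it is strongly NP-complete, even if the only restriction is a constant minimum up-time. For fixed minimum up- and down-times and weakly monotone upper bounds, the problem is polynomial if both minimum times are $1$, and strongly NP-complete in every other case. For all weakly monotone bounds, a polynomial algorithm either refutes a profile or meets it to within one machine in every period, at no extra cost. We also show that the cyclic min-up polytope in the state variables needs coefficients of size $2^{\Omega(\sqrt n)}$, whereas $0$ and $\pm1$ suffice in the non-cyclic case.
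\end{abstract}

\maketitle

\section{Introduction}
A formulation for the on/off schedule of one machine is usually part of a model in which several machines, often identical ones, have to meet a demand together. On a non-cyclic horizon this is well understood. Lee, Leung and Margot~\cite{LLM} described the convex hull for minimum up- and down-times by inequalities with coefficients $0,\pm1$ in the state variables. Queyranne and Wolsey~\cite{QW} used start-up variables to include upper bounds and time-dependent bounds. Knueven, Ostrowski and Watson~\cite{KOW} showed how identical generators can be aggregated without loss. Nie{\ss}en and Paschmanns~\cite{NP} proved that identical workers can be scheduled to meet a given demand in polynomial time, as long as only the lengths of their on- and off-intervals are restricted. The hardness results in this area rely on bounds on the total working time~\cite{NP}, on machines that differ~\cite{BFR}, or on arbitrary prescribed patterns~\cite{Bartholdi}.

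Kalinowski, Lid\'en and Waterer~\cite{KLW} introduced the cyclic version of the single machine model and found tight compact extended formulations for it. We ask which vectors are sums of $m$ of their sequences. There is reason to expect an easy answer. Cyclic staffing with one shift per cycle is polynomial~\cite{BOR}, and so is colouring proper circular arc graphs~\cite{OBB}. Gijswijt~\cite{Gijswijt} proved the integer decomposition property for a class of polyhedra which, as we shall see, contains the convex hull studied in~\cite{KLW}. So the question is easy if the number of start-ups in every period is prescribed along with the number of running machines. It turns out to be hard if only the latter is prescribed.

Section~\ref{sec:problem} states the problem and shows that it is a linear program if the individual schedules need not be periodic. In Section~\ref{sec:aggregate} we round the aggregated formulation with an error of at most one machine per period, and with no error if there are no lower bounds. Section~\ref{sec:hard} contains the main results. The problem is strongly NP-complete for every fixed pair of lower bounds other than $(1,1)$. It is also strongly NP-complete if one constant lower bound is given in the input and there is no other bound. The second construction shows in addition that the cyclic analogue of the polytope in~\cite{LLM} has no description with small coefficients. Section~\ref{sec:open} lists the cases that remain open.

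\section{Problem description}\label{sec:problem}
We write $[a,b]=\{a,a+1,\dots,b\}$. The periods are $[0,n-1]$, and vectors indexed by them are extended periodically to $\ints$. An on-interval starting in period $t$ must have a length in $[\alpha_t,\beta_t]$, and an off-interval starting in period $t$ must have a length in $[\gamma_t,\delta_t]$. All bounds lie in $[1,n-1]$. We always assume that they are \emph{weakly monotone}, that is, $t+\eps_t$ is non-decreasing in $t$ for each $\eps\in\{\alpha,\beta,\gamma,\delta\}$.

Let $Y$ be the set of non-constant cyclic sequences $y\in\{0,1\}^n$ that obey the bounds. As in~\cite{KLW}, let $Z$ be the set of pairs $(y,z)$ with $y\in Y$ and $z_t=\max\{0,y_t-y_{t-1}\}$. A \emph{fleet} of $m$ machines is a list $y^1,\dots,y^m\in Y$, and its \emph{load} is $y^1+\dots+y^m$. We study the following problem.

\begin{quote}
\Load: Given $n$, the bounds, $m\geq1$ and $d\in\ints^n$, is there a fleet of $m$ machines with load $d$?
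\end{quote}

Numbers are written in binary, and a fleet is output by listing its distinct members with their multiplicities. Replacing $y_t$ by $1-y_t$ and $d_t$ by $m-d_t$ exchanges $(\alpha,\beta)$ and $(\gamma,\delta)$. We call this \emph{complementing}.

A \emph{handover} occurs if one machine is switched off in the period in which another is switched on. Handovers do not show in the load. On a non-cyclic horizon without upper bounds they can be removed by exchanging the futures of the two machines. On a cycle they may be unavoidable.

\begin{example}\label{ex:handover}
Let $n=9$, $(\alpha,\beta,\gamma,\delta)=(1,8,3,8)$ and $d=(1,0,1,0,0,1,1,0,0)$. Two machines with on-periods $\{0,5\}$ and $\{2,6\}$ have load $d$. Without the handover three machines are needed, since no machine can take two of the intervals $\{0\}$, $\{2\}$ and $\{5,6\}$.
\end{example}

We will use cumulative variables. Put $U_0=0$, $U_t-U_{t-1}=z_t$ and $V_t=U_t-y_t$ for $t\in\ints$, so that $U$ counts start-ups and $V$ counts shut-downs. Let $\eps^*(t)=\max\{s\in\ints: s+\eps_s\leq t\}$. In these variables the polytope $P\subseteq\reals^{2n}$ of~\cite[Section~4.1]{KLW} is given by
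\begin{equation}\label{eq:P}
\begin{aligned}
U_{t-1}&\leq U_t, &\qquad U_{\beta^*(t)}&\leq V_t\leq U_{\alpha^*(t)},\\
V_{t-1}&\leq V_t, & V_{\delta^*(t)}&\leq U_t-1\leq V_{\gamma^*(t)}
\end{aligned}
\qquad (t\in\ints),
\end{equation}
and $Z=P\cap\ints^{2n}$ by~\cite[Proposition~4]{KLW}.

If periodicity is dropped, the integer solutions of~\eqref{eq:P} describe the two-sided infinite sequences that obey the bounds. Indeed, let $s_j$ and $e_j$ be the first periods in which $U$ and $V$, respectively, reach $j$. Then the inequalities on the right say that $e_j-s_j\in[\alpha_{s_j},\beta_{s_j}]$ and $s_{j+1}-e_j\in[\gamma_{e_j},\delta_{e_j}]$.

Our rounding arguments rest on two facts. For real $\xi,\eta$ and integers $c$ and $r\geq1$,
\begin{equation}\label{eq:floor}
\xi-\eta\leq c\implies\lfloor\xi\rfloor-\lfloor\eta\rfloor\leq c,
\qquad\qquad
\sum_{i=0}^{r-1}\left\lfloor\frac{\xi+i}{r}\right\rfloor=\lfloor\xi\rfloor .
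\end{equation}
The first application shows that any difficulty in \Load{} comes from asking each machine to have period $n$.

\begin{proposition}\label{prop:infinite}
The periodic extension of $d\in\ints^n$ is the sum of $m$ two-sided infinite sequences obeying the bounds if and only if $d\in m\proj_y(P)$.
\end{proposition}
\begin{proof}
Let $(d,z)\in mP$ have cumulative variables $U,V$. By~\eqref{eq:floor}, for every $i\in[0,m-1]$ the sequences $\lfloor(U_t+i)/m\rfloor$ and $\lfloor(V_t+i)/m\rfloor$ satisfy~\eqref{eq:P}. The load of these $m$ solutions is $\lfloor U_t\rfloor-\lfloor V_t\rfloor=d_t$.

Conversely, given $m$ such sequences, average their total start-up vector over the shifts by $0,n,\dots,(l-1)n$. A pointwise limit $z$ of a subsequence of these averages has period $n$, and $(d,z)\in mP$.
\end{proof}

The same rounding works on a finite non-cyclic horizon. There the equations $U_t-V_t=d_t$ and the scaled inequalities~\eqref{eq:P} form a system of difference constraints, which can be solved by a shortest path computation.

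\section{An aggregated formulation}\label{sec:aggregate}
We call $R\subseteq\reals^D$ a \emph{circular polytope} if it is bounded and, in some unimodular coordinates $h_1,\dots,h_{D-1},\kappa$ and with $h_0=0$, it is described by inequalities
\[h_u-h_v\leq c+w\kappa\qquad(c,w\in\ints).\]
We write $R_I$ for its integer hull and $R_k$ for its slice $\kappa=k$. The polytope $P$ is circular: take $\kappa=z_0+\dots+z_{n-1}$, let the $h_v$ be the $U_t$ and $V_t$ with $t\in[0,n-1]$, and use $U_{t+n}=U_t+\kappa$ and $V_{t+n}=V_t+\kappa$.

Slicing by $\kappa$ goes back to~\cite{BOR}, and the reduction to two adjacent slices is used in~\cite{EOSV,Gijswijt}. The last sentence of the next proposition is a case of Gijswijt's theorem~\cite{Gijswijt}. We need a version that also applies to fractional points.

\begin{proposition}\label{prop:round}
Let $R$ be a circular polytope, and let $x\in mR_I$ with $\kappa(x)\in\ints$. There is a random list of $m$ integer points of $R$ whose sum $\tilde x$ has expectation $x$ and satisfies
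\[\lvert(h_u-h_v)(\tilde x-x)\rvert<2\qquad\text{for all }u,v.\]
If $x$ is integer, then $\tilde x=x$.
\end{proposition}
\begin{proof}
Among the convex combinations $x/m=\sum_{j\in\ints}\lambda_jx_j$ with $x_j\in R_j$, choose one that minimizes $\sum j^2\lambda_j$. Suppose that $\lambda_i,\lambda_j>0$ and $j\geq i+2$. The points with $\kappa=i+1$ and $\kappa=j-1$ on the segment from $x_i$ to $x_j$ have sum $x_i+x_j$. Moving a little weight to them decreases $\sum j^2\lambda_j$, a contradiction. Hence, writing $\kappa(x)=mk+r$ with $r\in[0,m-1]$, we have
\[x=x'+x'',\qquad x'\in rR_{k+1},\qquad x''\in(m-r)R_k,\]
where $x'=0$ if $r=0$.

Choose $\theta\in(0,1)$ uniformly, omitting the finitely many values for which some $h_v(x')+\theta$ is an integer. Take the points with coordinates
\begin{align*}
\kappa&=k+1,& h_v&=\left\lfloor\frac{h_v(x')+\theta+i}{r}\right\rfloor &&\text{for }i\in[0,r-1],\\
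\kappa&=k,& h_v&=\left\lfloor\frac{h_v(x'')+1-\theta+i}{m-r}\right\rfloor &&\text{for }i\in[0,m-r-1].
\end{align*}
These formulas give $h_0=0$. By~\eqref{eq:floor} the points lie in $R$, and their sum has $\kappa(\tilde x)=\kappa(x)$ and
\[h_v(\tilde x)=\lfloor h_v(x')+\theta\rfloor+\lfloor h_v(x'')+1-\theta\rfloor .\]
This has expectation $h_v(x)$, and it equals $h_v(x)$ if that is an integer. Each of the two roundings changes a difference $h_u-h_v$ by less than $1$.
\end{proof}

The construction takes polynomial time. The points $x'$ and $x''$ are found by linear programming, and the list changes at no more than $2D$ values of $\theta$. Within each of its two parts, every coordinate changes at most once as $i$ increases, so the list has at most $2D$ distinct members. We can also optimize over $m\conv(Z)$ with linear side constraints, since $\conv(Z)$ has an explicit extended formulation of polynomial size~\cite[Proposition~3 and Corollary~1]{KLW}.

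\begin{corollary}\label{cor:idp}
The sums of $m$ elements of $Z$ are the integer points of $m\conv(Z)$. In particular, \Load{} is in NP.
\end{corollary}

In the next statement, the cost of a fleet is a given linear function of the sum of its vectors $(y,z)$.

\begin{corollary}\label{cor:approx}
Given $m$, a cost function and integer vectors $d^-\leq d^+$, one can do one of the following in polynomial time:
\begin{enumerate}
\item establish that no fleet of $m$ machines has a load between $d^-$ and $d^+$;
\item find a fleet of $m$ machines whose load lies in $[d^-_t-1,d^+_t+1]$ for all $t$, and which costs no more than any such fleet with a load between $d^-$ and $d^+$.
\end{enumerate}
\end{corollary}
\begin{proof}
Minimize the cost over $x=(y,z)\in m\conv(Z)$ subject to $d^-\leq y\leq d^+$ and $\kappa(x)\in\ints$. By convexity, it suffices to solve the linear relaxation and then to fix $\kappa$ at the floor and at the ceiling of its optimal value. If there is no solution, we are in the first case. Otherwise apply Proposition~\ref{prop:round} to an optimal solution and take the cheapest outcome. As $y_t=U_t-V_t$, its load in period $t$ is an integer at distance less than $2$ from $[d^-_t,d^+_t]$.
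\end{proof}

\begin{corollary}\label{cor:upper}
If $\alpha_t=\gamma_t=1$ for all $t$, then the loads of the fleets of $m$ machines are the integer points of $m\conv(Y)$, and \Load{} can be solved in polynomial time.
\end{corollary}
\begin{proof}
By weak monotonicity, $Y$ is the set of integer solutions of
\[0\leq y_t\leq1,\qquad y_t+\dots+y_{t+\beta_t}\leq\beta_t,\qquad y_t+\dots+y_{t+\delta_t}\geq1\qquad(t\in[0,n-1]).\]
This system defines a circular polytope, with the partial sums of $y$ as the $h_v$ and with $\kappa=y_0+\dots+y_{n-1}$. So Proposition~\ref{prop:round} applies. Membership in $m\conv(Y)=m\proj_y(\conv(Z))$ is a linear program.
\end{proof}

\section{The effect of lower bounds}\label{sec:hard}
Both reductions in this section use a load with a number of on-intervals that cannot be shared equally among the machines. The load leaves some freedom in the placing of handovers. The given formula is satisfiable exactly if they can be placed so that the machines with an exceptional number of on-intervals can be scheduled.

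\subsection{Fixed lower bounds}
The hypothesis of Corollary~\ref{cor:upper} cannot be replaced by any other pair of values.

\begin{proposition}\label{prop:fixed}
For every fixed pair $(\alpha,\gamma)\neq(1,1)$, \Load{} is strongly NP-complete on the instances with $\alpha_t=\alpha$ and $\gamma_t=\gamma$ for all $t$.
\end{proposition}
\begin{proof}
By complementing we may assume $\alpha\geq2$. Take a formula in conjunctive normal form. After adding unused variables and repeating clauses, it has variables $v\in[0,p-1]$ and clauses $c\in[0,3p-1]$. Put
\[m=3p+1,\qquad M=m(m-1),\qquad k=2(m-1)^2,\qquad K=mk+m-1.\]
Note that $K=3p(2M+1)$. Let $\beta_t=\alpha+1$ for all $t$, and let $d$ consist of $K/3$ copies of the string
\[1^{\alpha}\,0^{\gamma}\,1^{2\alpha+1}\,0^{\gamma}.\]

In a fleet with load $d$, the short block of ones in copy $g\in[0,K/3-1]$ is a single on-interval $I_{3g}$. Since $\alpha+1<2\alpha+1<3\alpha$, the long block consists of two on-intervals $I_{3g+1}$ and $I_{3g+2}$. Their lengths are $\alpha+x_g$ and $\alpha+1-x_g$ for some $x_g\in\{0,1\}$. Continue the numbering periodically. Let $I_i=[s_i,e_i-1]$ in the case where all $x_g$ are $0$. Setting $x_g=1$ delays the end of $I_{3g+1}$ and the start of $I_{3g+2}$ by one period.

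To every literal of clause $c$ we assign the index $i\in[2cM,2cM+M-1]$ with
\[i\equiv c\pmod m,\qquad
i\equiv\begin{cases}3v&\text{for the literal }\bar v\\ 3v+1&\text{for the literal }v\end{cases}\pmod{m-1}.\]
These indices, and their translates by multiples of $K$, are called \emph{marked}. We define $\delta$ through the deadlines $F(t)=t+\delta_t$:
\begin{align*}
F(e_{3g})&=\begin{cases}s_{3g+m+1}&\text{if $3g$ is marked},\\ s_{3g+m}&\text{otherwise},\end{cases}\\
F(e_{3g+1})&=s_{3g+m+1},\\
F(e_{3g+1}+1)&=\begin{cases}s_{3g+m+2}&\text{if $3g+1$ is marked},\\ s_{3g+m+1}+1&\text{otherwise},\end{cases}\\
F(e_{3g+2})&=s_{3g+m+2}.
\end{align*}
Every other period receives the deadline of the next listed period. Then $F$ is non-decreasing and $\gamma\leq\delta_t\leq n-1$. Note that $I_{3g+m+1}$ is the last interval of copy $g+p$.

If $x_g$ depends only on $g$ modulo $p$, we read $x_0,\dots,x_{p-1}$ as a truth assignment, and we call a marked index \emph{open} if its literal is true. In this case the definition of $F$ gives
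\begin{equation}\label{eq:step}
I_{i'}\text{ starts by the deadline following }I_i\iff
i'\leq\begin{cases}i+m+1&\text{if $i$ is open},\\ i+m&\text{otherwise}.\end{cases}
\end{equation}

Suppose first that a fleet of $m$ machines with load $d$ exists. Since $F$ is non-decreasing, every machine is on somewhere in $[t,F(t)]$, for every $t$. If $x_g=0$ and $x_{g+p}=1$, then for $t=e_{3g+1}$ this set meets only the $m-1$ intervals $I_{3g+2},\dots,I_{3g+m}$, which is impossible. So $x_{g+p}\leq x_g$ for all $g$. Equality follows by periodicity, and~\eqref{eq:step} applies.

As $K<m(k+1)$, some machine has $l\leq k$ on-intervals. Let their indices be $0\leq i_0<\dots<i_{l-1}<K$, and put $i_l=i_0+K$. From $j=0$ to $j=l$, the number $i_j-jm$ increases by $K-lm\geq m-1$. In one step it increases by at most $1$, and only if $i_j$ is open. Hence there are open indices in $[0,K-1]$ with $m-1$ different residues modulo $m$. The residue of a marked index in this range is the number of its clause, so all $m-1$ clauses are satisfied.

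Conversely, define the $x_g$ by a satisfying assignment, and choose one open index for each clause. Let one machine start with $I_0$ and advance the index by $m$ at each step, except that it advances by $m+1$ from the chosen indices. It meets the chosen indices in the order of their clauses and arrives at $I_K$ after $k$ steps. Deal the other $(m-1)(k+1)$ intervals in cyclic order to the other $m-1$ machines. The first machine has at most one of any $m$ consecutive indices, so the other machines advance by $m-1$ or $m$. All deadlines are met by~\eqref{eq:step}. Since $m-1\geq3$, all off-intervals have length at least $\gamma$.

All numbers in the instance are polynomial in $p$, and membership in NP is Corollary~\ref{cor:idp}.
\end{proof}

\subsection{A single bound}\label{sec:single}
The previous reduction stored the formula in the bounds. We now store it in the load alone, and take
\begin{equation}\label{eq:single}
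(\alpha_t,\beta_t,\gamma_t,\delta_t)=(1,\,n-1,\,a-1,\,n-1)\qquad\text{for all }t.
\end{equation}
A non-constant sequence is then feasible if and only if each on-interval starts at least $a$ periods after the last period of the preceding one. A \emph{window} is a set of $a$ cyclically consecutive periods. It meets at most one on-interval of each machine.

The construction uses gadgets which, like Example~\ref{ex:handover}, need a handover, but which offer two places for it. Windows that are nearly full create conflicts between these places. Expressing satisfiability by alternatives with interval conflicts is familiar from interval selection problems~\cite{Spieksma}.

Let $\Phi$ be a formula in conjunctive normal form, with non-empty clauses, in which every literal occurs at most twice. Satisfiability is NP-complete for such formulas~\cite{Tovey}. Given rational numbers $0\leq b_C\leq1$ for the clauses $C$, consider the following system, with one variable for each literal:
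\begin{equation}\label{eq:sat}
u\geq0,\qquad u_v+u_{\bar v}=1\ \text{ for all variables }v,\qquad
\sum_{\lambda\in C}u_\lambda\geq b_C\ \text{ for all clauses }C.
\end{equation}
We define $n$, $a$, $m$ and $d$ from $\Phi$ and $b$. The values $m$ and $d$ will be rational, and integer if all $b_C=1$.

\subsubsection*{Rounds and tests}
There is one \emph{gadget} for every occurrence of a literal and one for every variable. We number them $1,\dots,G$, with the $G_1$ occurrence gadgets first. There is one \emph{test} for every clause and one for every literal, numbered $1,\dots,T$. Put
\[a=20(G+4),\qquad k=4T+3,\qquad n=(k+1)a+4.\]
For $j\in[0,k]$ and $o\in[0,a-1]$, we say that period $ja+o$ has \emph{offset} $o$ in \emph{round} $j$. The last four periods belong to no round. Test $i$ has the two \emph{test windows}
\[J_i=[4ia,\,4ia+a-1],\qquad J_i'=J_i+20G_1+10.\]

\subsubsection*{Gadgets}
Gadget $g$ has two special rounds $j_g<j'_g$, chosen below. It puts load $1$ on the offsets $20g+o$, for the values $o$ in the first row of Table~\ref{tab:gadget}. Each special round contains a pair of adjacent periods with load $1$, which we call a \emph{junction}.

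\begin{table}[htb]
\centering
\begin{tabular}{llccccc}
\toprule
\multicolumn{2}{l}{rounds}&$[0,j_g-1]$&$j_g$&$[j_g+1,j'_g-1]$&$j'_g$&$[j'_g+1,k]$\\
\midrule
\multicolumn{2}{l}{load $1$ at}&$0,2$&$1,2,5$&$1,3,5$&$1,4,5$&$4,6$\\
\midrule
handover&machine 1&$0$&$1$&$1$&$1$&$4$\\
in round $j_g$&machine 2&$2$&$2$&$3$&$4,5$&$6$\\
&left over&--&$5$&$5$&--&--\\
\midrule
handover&machine 1&$0$&$1,2$&$3$&$4$&$4$\\
in round $j'_g$&machine 2&$2$&$5$&$5$&$5$&$6$\\
&left over&--&--&$1$&$1$&--\\
\bottomrule
\end{tabular}
\medskip
\caption{Gadget $g$ and two ways of running a pair of machines in it. Offsets are relative to $20g$.}
\label{tab:gadget}
\end{table}

The junctions are placed as follows, and every test window $J$ receives a \emph{capacity} $c(J)$.
\begin{itemize}
\item Let $i$ be the test of a literal $\lambda$. The gadget of its variable has a junction $e_\lambda$ in round $4i$. The gadget of an occurrence $\omega$ of $\lambda$ has a junction $e_\omega$, in round $4i$ for the first occurrence and in round $4i+1$ for the second. Put $c(J_i)=c(J_i')=1$.
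\item Let $i$ be the test of a clause $C$. For every occurrence $\omega$ in $C$, the gadget of $\omega$ has a junction $\bar e_\omega$ in round $4i$. Put $c(J_i)=\lvert C\rvert-b_C$ and $c(J_i')=0$.
\end{itemize}
For a literal, both test windows contain $e_\lambda$, the junction of the first occurrence lies only in $J_i$, and that of the second lies only in $J_i'$. For a clause, the junctions $\bar e_\omega$ lie in $J_i$, and $J_i'$ contains no junction.

Given numbers $\xi_e$ on the junctions, write $\xi(g)$ and $\xi(J)$ for their sums over a gadget and over a test window. Consider the system
\begin{equation}\label{eq:xi}
\xi\geq0,\qquad \xi(g)=1\ \text{ for all gadgets }g,\qquad \xi(J)\leq c(J)\ \text{ for all test windows }J.
\end{equation}
Put $u_\lambda=1-\xi_{e_\lambda}$. The window constraints then read $\xi_{e_\omega}\leq u_\lambda$ for every occurrence $\omega$ of $\lambda$, and $\sum_{\omega\in C}\xi_{e_\omega}\geq b_C$. We may always take $\xi_{e_\omega}=u_\lambda$. Hence, for every integer $\nu\geq1$, system~\eqref{eq:xi} has a solution with entries in $\frac1\nu\ints$ if and only if~\eqref{eq:sat} has one.

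\subsubsection*{Markers}
A test window $J$ meets each gadget in exactly one round, and it contains all periods of the gadget in that round. Let $\iota(J)$ be the number of gadgets $g$ for which this round lies strictly between $j_g$ and $j'_g$. Since $c(J)$ is at most the number of junctions in $J$, we have $\iota(J)+c(J)\leq G$.

The four endpoints of $J_i$ and $J_i'$ are the \emph{markers} of test $i$. The two markers in $J_i\cap J_i'$ get load $G$. The remaining endpoint of $J\in\{J_i,J_i'\}$ gets load $G-\iota(J)-c(J)$. A window that is not a test window contains at most two markers. The total load $\mu$ of the markers is at most $4GT\leq Gk$.

\subsubsection*{Background}
Put
\[N=3Gk-\mu-\sum_{g}(j'_g-j_g)\geq Gk,\qquad m=2N+5G.\]
The \emph{background} consists of the following $2k+1$ periods, each with load $N$:
\begin{itemize}
\item offset $a-60$ in all rounds except $k$;
\item offset $a-40$ in all rounds except $k-1$;
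\item offset $a-20$ in round $k-1$.
\end{itemize}
A window contains at most one period of each kind. If it contains periods of the last two kinds, it contains none of the first. So every window contains at most two background periods, and a test window contains exactly two.

All other periods have load $0$. Thus two adjacent periods have positive load only if they form a junction. Let $\hat d(S)$ be the total load of a set $S$ of periods minus the number of junctions in $S$. For every test window $J$, and for the whole horizon, we have
\begin{align}
\hat d(J)&=2N+\bigl(3G-\iota(J)-c(J)\bigr)+\bigl(2G+\iota(J)\bigr)=m-c(J),\label{eq:window}\\
\hat d([0,n-1])&=N(2k+1)+\mu+\sum_g(2k+1+j'_g-j_g)=mk+G.\label{eq:total}
\end{align}

\begin{lemma}\label{lem:main}
Let $\nu\geq1$ be an integer such that all $\nu b_C$ are integers. There is a fleet of $\nu m$ machines with load $\nu d$ if and only if~\eqref{eq:sat} has a solution with entries in $\frac1\nu\ints$.
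\end{lemma}
\begin{proof}
Suppose that there is such a fleet. For a junction $e$, let $\nu\xi_e$ be the number of machines that are on in its first period and off in its second. Equally many machines do the opposite, so $e$ contains $\nu(1+\xi_e)$ on-intervals. We verify~\eqref{eq:xi}.

By~\eqref{eq:window}, a test window $J$ contains $\nu(m-c(J)+\xi(J))$ on-intervals. They belong to different machines, and therefore $\xi(J)\leq c(J)$.

Since $n<(k+2)a$, a machine has at most $k+1$ on-intervals. Call it \emph{busy} if it has exactly $k+1$. By~\eqref{eq:total}, the fleet has $\nu(mk+G+\sum_g\xi(g))$ on-intervals. Hence the number of busy machines is at least
\begin{equation}\label{eq:busy}
\nu\sum_g\bigl(1+\xi(g)\bigr).
\end{equation}

Let $[p_0,q_0],\dots,[p_k,q_k]$ be the on-intervals of a busy machine in increasing order. None of them wraps around, because $d_0=0$. Feasibility means that
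\begin{equation}\label{eq:chain}
p_0\leq q_0\leq p_1-a\leq q_1-a\leq\dots\leq p_k-ka\leq q_k-ka\leq p_0+4.
\end{equation}
As $q_k<(k+1)a$, the period $p_0$ lies in round $0$, so it belongs to a gadget or to the background. By~\eqref{eq:chain}, the machine has one on-interval in every round, with non-decreasing offsets in $[p_0,p_0+4]$. The two background offsets that occur in round $0$ are each missing in some round. So the machine stays in one gadget $g$.

We claim that it uses exactly one period of some junction. Take offsets relative to $20g$.
\begin{itemize}
\item If the machine starts at offset $2$, its on-interval in round $j_g$ is $\{2\}$ or $\{5\}$. In the second case, its on-interval in round $j'_g$ is $\{5\}$.
\item If it starts at offset $0$, all its offsets are at most $4$, so its on-interval in round $j'_g$ is $\{4\}$ or $\{1\}$. In the second case, its on-interval in round $j_g$ is $\{1\}$.
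\end{itemize}
The claim follows, and so gadget $g$ contains at most $2\nu\xi(g)$ busy machines. Its load in round $0$ shows that it contains at most $2\nu$. Now $2\min\{1,\xi(g)\}\leq1+\xi(g)$, with equality only if $\xi(g)=1$. Comparison with~\eqref{eq:busy} gives $\xi(g)=1$ for every $g$.

Conversely, let $\xi$ be a solution of~\eqref{eq:xi} with entries in $\frac1\nu\ints$. For every junction $e$, take $\nu\xi_e$ copies of the pair of machines in Table~\ref{tab:gadget} that has its handover at $e$. These $2\nu G$ machines satisfy~\eqref{eq:chain}, so they are feasible. The remaining load has to be produced by $\sigma=\nu(2N+3G)$ machines. Its total is
\[\nu\Bigl(N(2k+1)+\mu+\sum_g(j'_g-j_g)\Bigr)=\sigma k.\]

We show that every window has remaining load at most $\sigma$. In a test window $J$, the gadgets contribute $\nu(\iota(J)+\xi(J))$ by Table~\ref{tab:gadget}. So the remaining load is
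\[\nu\bigl(2N+3G-c(J)+\xi(J)\bigr)\leq\sigma.\]
In any other window, the background contributes at most $2\nu N$, the markers at most $2\nu G$, and each gadget at most $\nu$. The sum is again at most $\sigma$.

List the periods as $t_0\leq t_1\leq\dots\leq t_{\sigma k-1}$, each repeated according to its remaining load, and put $t_{i+\sigma k}=t_i+n$. The bound on the windows gives $t_{i+\sigma}\geq t_i+a$ for all $i$. So for every $i\in[0,\sigma-1]$, the periods $t_i,t_{i+\sigma},\dots,t_{i+(k-1)\sigma}$ are the on-periods of a feasible machine. These machines complete the fleet.
\end{proof}

\begin{proposition}\label{prop:single}
\Load{} is strongly NP-complete for constant bounds of the form $(1,n-1,\gamma,n-1)$, and for constant bounds of the form $(\alpha,n-1,1,n-1)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:main} with $\nu=1$ and all $b_C=1$. The integer solutions of~\eqref{eq:sat} are the satisfying assignments of $\Phi$, and $n$, $m$ and the entries of $d$ are polynomial in the length of $\Phi$. The second statement follows by complementing.
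\end{proof}

So the error of one machine in Corollary~\ref{cor:approx} cannot be removed unless $\mathrm P=\mathrm{NP}$. Also, without any such assumption, Corollary~\ref{cor:idp} does not survive projection to the state variables.

\begin{example}
Let $\Phi=(v\vee w)\wedge(v\vee\bar w)\wedge(\bar v\vee w)\wedge(\bar v\vee\bar w)$, and let all $b_C=1$. System~\eqref{eq:sat} is solved by $u=1/2$ but has no integer solution. So $2m$ machines can produce the load $2d$, although $m$ machines cannot produce $d$.
\end{example}

\subsection{Large coefficients}
Lemma~\ref{lem:main} holds for all denominators $\nu$, so it also gives information about $\conv(Y)$.

\begin{proposition}\label{prop:coeff}
There is a constant $c>0$ such that, for infinitely many $n$, some bounds of the form~\eqref{eq:single} have the following property. Every description of $\conv(Y)$ by inequalities $\pi^Ty\leq\pi_0$ with integer data contains one with $\lVert\pi\rVert_\infty\geq2^{c\sqrt n}$. The same holds for a constant minimum up-time alone.
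\end{proposition}
\begin{proof}
Let $\Phi$ have the variables $v_0,\dots,v_L,w_1,\dots,w_L$ and the clauses
\[(v_0),\qquad(\bar v_{i-1}\vee v_i\vee w_i)\ \text{ and }\ (v_i\vee\bar w_i)\ \text{ for }i\in[1,L],\qquad(\bar v_L).\]
Every literal occurs at most twice. Since $G$ and $T$ are $O(L)$, we have $n=O(L^2)$.

Let $(m,d)$ be the integer data obtained when all $b_C=1$. System~\eqref{eq:sat} then implies $u_{v_0}=1$, $2u_{v_i}\geq u_{v_{i-1}}$ and $u_{v_L}=0$, so it is infeasible. If $d/m$ were in $\conv(Y)$, it would be a rational convex combination of elements of $Y$. Some $\nu d$ would then be the load of $\nu m$ machines, contrary to Lemma~\ref{lem:main}. So the description contains an inequality with
\[\pi^Td-\pi_0m\geq1.\]
This inequality is satisfied by some points of the unit cube and violated by another, hence $\lvert\pi_0\rvert\leq n\lVert\pi\rVert_\infty$.

Now lower $b_C$ to $1-2^{-L}$ for the clause $(\bar v_L)$, and let $(m',d')$ be the new data. The values $n$ and $a$ are unchanged. The load of one marker decreases by $2^{-L}$, and $N$ increases by $2^{-L}$. Thus $\lVert d-d'\rVert_\infty=2^{-L}$ and $m'-m=2^{1-L}$. System~\eqref{eq:sat} is now solved by $u_{v_i}=u_{w_i}=2^{-i}$. By Lemma~\ref{lem:main} with $\nu=2^L$, we have $\pi^Td'-\pi_0m'\leq0$. Subtracting,
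\[1\leq\pi^T(d-d')+\pi_0(m'-m)\leq3n\,2^{-L}\lVert\pi\rVert_\infty .\]
Hence $\lVert\pi\rVert_\infty\geq2^L/(3n)$. Complementing only changes the sign of $\pi$ and the right-hand side, which gives the last statement.
\end{proof}

The proof of Lemma~\ref{lem:main} remains valid if the two constant sequences are added to $Y$. Propositions~\ref{prop:single} and~\ref{prop:coeff} therefore also hold for the direct cyclic analogue of the model in~\cite{LLM}, in which a machine is allowed never to switch.

\section{Open problems}\label{sec:open}
Proposition~\ref{prop:fixed} uses an upper bound that varies over time, and Proposition~\ref{prop:single} uses a lower bound that grows with $n$. This leaves two cases.

\begin{problem}
For fixed $(\alpha,\gamma)\neq(1,1)$, is \Load{} NP-complete if the upper bounds are part of the input but constant over time?
\end{problem}

\begin{problem}
If all four bounds are fixed constants, can \Load{} be solved in time polynomial in $n$ and $\log m$?
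\end{problem}

The fleet found in Corollary~\ref{cor:approx} may be one machine short in some periods. In applications a surplus is usually easier to accept.

\begin{problem}
Is there a polynomial algorithm that either establishes that no fleet of $m$ machines has load $d$, or finds one whose load lies in $[d_t,d_t+1]$ for all $t$?
\end{problem}

\end{document}
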